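\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\mathfrak{h}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\fr}{fr}

\title{Probabilistic approximations of possibility measures for multi-parameter discrete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fiducial-like distribution can be obtained by approximating a possibilistic inferential model with a probability. With discrete data the possibility contour jumps. Martin and Patel recently constructed the approximation for a scalar parameter, found that it has atoms, and left the multi-parameter case open. We characterize the approximations of an arbitrary contour. We then prove that they exist in every dimension $d$ for discrete exponential families, including multinomial, log-linear and logistic models, once confidence regions are replaced by their convex hulls as in the scalar case. In large samples from lattice families, the cases $d=1$ and $d\ge2$ turn out to be different. For $d=1$ and nonzero skewness, the least possible atomic mass has an explicit positive limit, and every approximation has a non-Gaussian weak limit; this corrects the Bernstein--von Mises theorem of Martin and Patel. For $d\geq2$, the least atomic mass vanishes at a polynomial rate. Moreover, under nonzero skewness, rounding the contour by less than the size of one jump yields an absolutely continuous, exactly calibrated and asymptotically Gaussian approximation, which is impossible for $d=1$.
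\end{abstract}

\section{Introduction}
\label{S:intro}

An \emph{inferential model} (IM) converts data into degrees of plausibility that are calibrated in repeated sampling, without a prior distribution \citep{ML13,Mreview}. Its output is a possibility measure, which is determined by a contour function on the parameter space. A probability distribution is often more convenient, both to sample from and to report. For this reason \citet{Mmc,Mreim} proposed to summarize the IM by an \emph{inner probabilistic approximation}, a distribution whose tail probabilities reproduce the contour. He represented these distributions as mixtures over the contour's level sets, and \citet{KZ26} represented them by transport maps. In both representations the contour has a uniform distribution under the approximation, which is impossible if it skips an interval of values.

Discrete data produce contours that do skip values. \citet{MP26} constructed an inner approximation for a unimodal, piecewise differentiable contour on the real line (their Theorem~1). They showed that it has atoms when the contour is the least unimodal majorant of a discrete-data IM contour (their Theorem~2), and they stated that it is asymptotically Gaussian (their Theorem~4). With several parameters the jumps occur along hypersurfaces. They left that case open, with the expectation that jumps would again lead to atoms. This paper treats the multi-parameter case, in three steps.

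First, Section~\ref{S:approx} gives a necessary and sufficient condition for an arbitrary contour to have an inner approximation, describes all of them, and computes the least atomic mass among them. We then show that the condition holds for the least quasi-concave majorant of any contour on $\RR^d$ that has compact cuts and jumps only across hyperplanes. The construction extends that of Martin and Patel to all dimensions, and it needs no differentiability.

Second, Section~\ref{S:discrete} applies this to discrete exponential families and asks how much atomic mass is unavoidable. For $d=1$ we find the exact limit, which is about $0.38$ in the Poisson model. For every $d\ge2$ the limit is zero. So unavoidable atoms of appreciable mass are a one-dimensional phenomenon.

Third, Section~\ref{S:fiducial} finds the same division for asymptotic efficiency. A single jump has size of order $n^{-d/2}$. When $d\geq2$, a change in the contour of smaller order suffices for an absolutely continuous inner approximation with a Gaussian limit. When $d=1$, no such change does: every inner approximation converges to an explicit sawtooth law. Both statements assume nonzero skewness. The second shows that Theorem~4 of \citet{MP26} fails for the Poisson model and for the Bernoulli model with success probability other than $1/2$.

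Section~\ref{S:discuss} lists what remains open. The proofs are in the Appendix.

\section{Background}
\label{S:background}

\subsection{Possibility theory}

Let $\TT$ be a Borel subset of a Polish space. A \emph{contour} is a Borel function $\pi:\TT\to[0,1]$ with supremum 1. Its \emph{cuts} are the sets $C_\alpha=\{\pi\ge\alpha\}$, $0<\alpha\le1$, and its possibility measure is $\uPi(H)=\sup_H\pi$, with $\sup\varnothing=0$. The credal set $\mathscr C(\uPi)$ consists of the probabilities $\Q$ with $\Q(H)\le\uPi(H)$ for all Borel $H$. Equivalently, $\Q\{\pi(T)\le u\}\le u$ for all $u\in[0,1]$, where $T\sim\Q$ \citep{CMG01}.

We use the definition of \citet{MP26}: an \emph{inner (probabilistic) approximation} of $\pi$ is a member $\Q$ of $\mathscr C(\uPi)$ such that
\begin{equation}
\label{eq:inner}
\Q\{\pi(T)\le\pi(\theta)\}=\pi(\theta)\quad\text{for all }\theta\in\TT.
\end{equation}

\subsection{Possibilistic IMs}
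\label{SS:im}

Let $X$ be the sufficient statistic of $n$ iid observations from a minimal exponential family, with mass function
\[
p_\theta(y)=\kappa_n(y)\exp\{\theta\cdot y-nA(\theta)\},\qquad y\in\XX_n\subset\RR^d .
\]
We assume that the natural parameter space $\TT$ is open and that each bounded set contains finitely many points of the support $\XX_n$. Regression models are covered by taking $n=1$. Write $I=\nabla^2A$, let $A^*$ be the convex conjugate of $A$, and let $\hat\theta_y=\nabla A^*(y/n)$ be the maximum likelihood estimate. The negative log relative likelihood is
\[
D(y,\theta)=nA^*(y/n)-\theta\cdot y+nA(\theta).
\]
Throughout, $x\in\XX_n$ is an observation for which $\hat\theta=\hat\theta_x$ exists. The IM contour is
\[
\pi_x(\theta)=\prob_\theta\{D(X,\theta)\ge g(\theta)\},\qquad g(\theta)=D(x,\theta).
\]
It is \emph{valid}, meaning that $\prob_\theta\{\pi_X(\theta)\le\alpha\}\le\alpha$, and so is any larger contour $\pi_x'$. Hence $\{\pi'_x>\alpha\}$ is a confidence region of level $1-\alpha$. By \eqref{eq:inner}, every inner approximation of $\pi'_x$ gives this region probability exactly $1-\alpha$ whenever $\alpha$ is a value of $\pi_x'$.

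We assume that there are constants $c_0,C_0>0$ with
\begin{equation}
\label{eq:tail}
\prob_\theta\{D(X,\theta)\ge t\}\le C_0e^{-c_0t}\quad\text{for all }n,\ \theta\text{ and }t\ge0 .
\end{equation}
This holds for every one-parameter family, every family with finite support, and every Poisson log-linear model; see Appendix~\ref{AA:background}.

The large-sample results are stated in the \emph{lattice setting}. Here $\XX_1\subseteq\ZZ^d$, the differences of points of $\XX_1$ generate $\ZZ^d$, and $x=x_n$ is any sequence with $\hat\theta\to\Theta\in\TT$. Almost every data sequence under $\prob_\Theta$ qualifies. The \emph{skewness vector} is
\[
\beta=\nabla\log\det I(\Theta).
\]
For independent Poisson counts, $\beta=(1,\dots,1)$. For a multinomial with cell probabilities $p_0,\dots,p_d$, we have $\beta_j=1-(d+1)p_j$, so $\beta=0$ only when the cells are equiprobable.

\section{Probabilistic approximations of general contours}
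\label{S:approx}

\subsection{Setup and characterization}

Let $V=\pi(\TT)$ be the range of a contour. A \emph{gap} is a connected component $(a,b)$ of $(0,1)\setminus\cl V$, and $b$ is its \emph{top}. Put $u^\uparrow=\min\{v\in\cl V:v\ge u\}$ and let $\M$ be the law of $U^\uparrow$, where $U$ is uniform on $(0,1)$. Thus $\M$ is Lebesgue measure on $\cl V$ plus a mass $b-a$ at the top of each gap.

\begin{thm}
\label{thm:char}
Let $\pi$ be any contour.
\begin{enumerate}
\item[(a)] A probability $\Q$ is an inner approximation of $\pi$ if and only if $\pi(T)\sim\M$ when $T\sim\Q$.
\item[(b)] An inner approximation exists if and only if the top of every gap belongs to $V$ and $\cl V\setminus V$ has Lebesgue measure zero.
\item[(c)] In that case, the total mass of the atoms of an inner approximation has minimum value
\[
m(\pi)=\sum_{\text{\rm gaps }(a,b)}(b-a)\,1\bigl(\{\pi=b\}\text{ is countable}\bigr).
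\]
\end{enumerate}
\end{thm}

Part (a) identifies the mixing distribution in the representation of \citet{Mmc}. It contains the differencing formula for finite spaces \citep{DFMP04}, and it makes precise a remark in Section~3.2 of \citet{MP26} that skipped levels reappear as atoms of the mixing distribution. We call a gap \emph{forced} if it contributes to $m(\pi)$.

Existence can fail for simple contours. On $\RR$, let $\pi(\theta)$ equal 1 for $|\theta|\le1$, equal $|\theta|/4$ for $1<|\theta|\le2$, and vanish elsewhere. The top of the gap $(0,1/4)$ is not attained, so there is no inner approximation.

\subsection{Case: contour jumps across hyperplanes}

Let $\TT\subseteq\RR^d$ be open and convex. Consider a family of hyperplanes, finitely many of which meet any given compact subset of $\TT$. Let $F_\theta$ be the intersection of those that contain $\theta$, with $F_\theta=\RR^d$ if there are none. Call $\theta$ a \emph{vertex} if $F_\theta=\{\theta\}$. A contour is \emph{polyhedral} if its cuts are compact and there is such a family for which the restriction of $\pi$ to $F_\theta\cap\TT$ is continuous at $\theta$, for every $\theta$.

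In one dimension it is customary to fill in the holes of a confidence set \citep{TZ17}, and \citet{MP26} do so before approximating. The same operation in $\RR^d$ replaces $C_\alpha$ by its convex hull $K_\alpha$. It produces the least quasi-concave majorant
\[
\bar\pi(\theta)=\sup\{\alpha\in(0,1]:\theta\in K_\alpha\}.
\]

\begin{thm}
\label{thm:exist}
Let $\pi$ be a polyhedral contour, in any dimension. Then $\bar\pi$ has an inner approximation. One is obtained by drawing $U$ uniformly from $(0,1)$ and returning an extreme point of $K_U$ that has the smallest value of $\pi$ among the extreme points. If $(a,b)$ is a gap of $\bar\pi$, then $K_b$ is a polytope whose extreme points are vertices.
\end{thm}

For the unimodal contours of \citet{MP26} with compact cuts, $\bar\pi=\pi$ and the extreme points are the two ends of an interval. Breaking ties with a fair coin recovers their distribution.

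The dimension alone does not decide whether atoms are needed. Take a contour that vanishes outside the square $[-1,1]^2$. If it equals $1-\|\theta\|_\infty/2$ on the square, then $m(\pi)=0$, because the mass of the gap $(0,1/2)$ can be spread over the perimeter. If it equals $1-|\theta|^2/4$, then that mass must sit on the four corners, and $m(\pi)=1/2$.

\section{Multi-parameter discrete-data IMs}
\label{S:discrete}

\subsection{Existence}

For $y\in\XX_n\setminus\{x\}$, the function
\[
\ell_y(\theta)=D(x,\theta)-D(y,\theta)=(\theta-\hat\theta)\cdot(y-x)-D(y,\hat\theta)
\]
is affine and is negative at $\hat\theta$. Its zero set is a hyperplane $H_y$, a Bregman bisector in the sense of \citet{NBN07}. The contour can be written as
\begin{equation}
\label{eq:sum}
\pi_x(\theta)=1-\sum_{y:\,\ell_y(\theta)>0}p_\theta(y).
\end{equation}

\begin{cor}
\label{cor:im}
For every $d$ and $n$, the contour $\pi_x$ is polyhedral, so $\bar\pi_x$ has an inner approximation. The particular approximation in Theorem~\ref{thm:exist} has atoms.
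\end{cor}

\subsection{Unavoidable atoms}

Corollary~\ref{cor:im} extends the atoms found by \citet{MP26} to every dimension. Like their Theorem~2, however, it concerns one approximation among many. Whether atoms are needed is measured by $m(\bar\pi_x)$. Write $\fr(t)=t-\lfloor t\rfloor$, and let $\phi$ be the standard normal density.

\begin{thm}
\label{thm:atoms}
Consider the lattice setting.
\begin{enumerate}
\item[(a)] If $d=1$ and $\beta\ne0$, then
\[
m(\bar\pi_x)\to\int_{\RR}\fr(2|\beta|z^2)\,\phi(z)\,dz\in(0,1).
\]
\item[(b)] If $d\ge2$, then $m(\bar\pi_x)=O(n^{-c})$, where $c>0$ depends only on $d$.
\end{enumerate}
\end{thm}

In part (a), the atoms on one side of the mode are forced, while those on the other side can be spread over short flat pieces of $\bar\pi_x$. In part (b), a forced gap requires the confidence region to have a corner formed by $d$ of the hyperplanes $H_y$, as in the second example above. Since the region is nearly an ellipsoid, the corresponding data points $y$ must lie together in a thin cap. Few lattice points have a neighbor in such a cap.

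That count needs a chi-square approximation with error $o(n^{-d/(d+1)})$. For a fixed multinomial distribution, \citet{UZ09} obtained $O(n^{-d/(d+1)})$, and \citet{A10} improved this for $d\geq3$ using the lattice point theorem of \citet{KN91}. We need uniformity in the parameter and general lattice families, so Lemma~\ref{lem:wilks} proves a suitable version by the same classical method.

\section{The fiducial argument in one and several dimensions}
\label{S:fiducial}

For an inner approximation to serve as a fiducial distribution, one wants
\[
Z_n=\{nI(\hat\theta)\}^{1/2}(T-\hat\theta)
\]
to be asymptotically standard normal. Condition \eqref{eq:inner} is sensitive to small changes in the contour, so we allow any change that is small compared with one jump. Call a sequence of contours $\pi'_x\ge\pi_x$ a \emph{negligible modification} if, for every $\delta>0$,
\[
\sup\{\pi'_x(\theta)-\pi_x(\theta):\pi'_x(\theta)\ge\delta\}=o(n^{-d/2}).
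\]
For $d=1$, the majorant $\bar\pi_x$ is an example (Lemma~\ref{lem:scalar}). Another example, in any dimension, is the contour $\pi_x^\eta$ obtained by rounding $\pi_x$ up to the grid $\{1,1-\eta,1-2\eta,\dots\}$, with $\eta=o(n^{-d/2})$.

\begin{thm}
\label{thm:bvm}
Consider the lattice setting, with $\beta\ne0$.
\begin{enumerate}
\item[(a)] Let $d=1$. Under any inner approximations of any negligible modification, $Z_n$ converges weakly to the law with density
\begin{equation}
\label{eq:saw}
2\,\phi(z)\,\fr(2\beta z|z|),\qquad z\in\RR .
\end{equation}
\item[(b)] Let $d\ge2$. Take any $\eta$ between $n^{-d/2-1/7}$ and $2n^{-d/2-1/7}$, outside a countable set that depends only on $n$ and the model. Then the negligible modification $\pi_x^\eta$ has absolutely continuous inner approximations $\Q_n$ under which $Z_n$ converges weakly to the standard normal law on $\RR^d$. For each $\delta>0$ and all large $n$, they satisfy
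\[
\Q_n\{\pi_x(T)>\alpha\}=1-\alpha\quad\text{at every grid point }\alpha\in[\delta,1-\delta].
\]
\end{enumerate}
\end{thm}

The last display concerns the original likelihood ratio confidence regions. Their credibility equals their nominal level exactly, on a grid finer than the jumps. Absolute continuity comes easily once the contour is rounded. The substance of (b) is that each grid level is reached in every open cone of directions, so that mass can be spread evenly around $\hat\theta$.

In one dimension there is no such freedom. The values taken to the left and right of the mode interlace, and each gap must be assigned to the side that supplies its top. Skewness makes the interlacing uneven, and the imbalance persists in the limit. It can be seen with 12 successes in 20 Bernoulli trials. On the first step to the right of the modal plateau, the contour ranges over about $0.816$--$0.820$. On the first step to the left it ranges over $0.823$--$0.827$, and the values resume below at $0.664$. By \eqref{eq:inner}, the two steps must receive masses of about $0.157$ and $0.007$.

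Part (a) contradicts Theorem~4 of \citet{MP26}. Their proof requires the map from a contour to the distribution function of its approximation to be continuous at the Gaussian contour. They verify this along smooth or symmetric contours. It fails along asymmetric step-like contours such as the one just described.

\section{Conclusion}
\label{S:discuss}

The convexified IM contour of a discrete exponential family satisfying \eqref{eq:tail} has an inner approximation in every dimension. Two obstacles arise in one-parameter lattice models: a positive fraction of the mass must be atomic, and the limit is not Gaussian. With two or more parameters, the first disappears asymptotically and the second is removed by a negligible rounding.

The two multi-parameter limit theorems concern different majorants, $\bar\pi_x$ and $\pi_x^\eta$. We have not determined whether $\bar\pi_x$ itself has an asymptotically Gaussian inner approximation when $d\ge2$. Convex hulls are taken in the natural parameter, a choice that matters only when $d\ge2$. The exponent in Theorem~\ref{thm:atoms}(b) is small, and we do not claim that it is sharp. Observations on the boundary of the sample space, and the case $\beta=0$ of Theorems~\ref{thm:atoms}(a) and \ref{thm:bvm}, also remain to be studied.

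\appendix

\section{Technical details}

The notation $a\lesssim b$ means $a\le Cb$. In the lattice setting, constants may depend on the model and on fixed compact sets, but not on $n$, and $n$ is always taken to be large. Write $\bar\Phi$ for the standard normal tail function.

\subsection{More background}
\label{AA:background}

\emph{The tail condition.} In a one-parameter family, Chernoff's bound gives \eqref{eq:tail} with right-hand side $2e^{-t}$. If $D$ is at most a sum of $J$ such one-parameter statistics, a union bound gives $2Je^{-t/J}$. This covers products of one-parameter families. It also covers the multinomial. Indeed, with observed proportions $q_j$ we have $D=n\sum_j\{q_j\log(q_j/p_j)-q_j+p_j\}$, and the $j$th term is at most the binomial statistic of cell $j$. Passing to a submodel can only decrease $D$, and every family with finite support is a submodel of a multinomial.

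\emph{Lattice expansions.} Write $p_\theta(y)=w(y)e^{-D(y,\theta)}$, where $w(y)=\sup_\theta p_\theta(y)$, and put $\nu(\theta)=n^{d/2}\{\det I(\theta)\}^{1/2}/\phi(0)^d$. In the lattice setting, the local Edgeworth expansion at the mean gives
\begin{equation}
\label{eq:local}
w(y)=\nu(\hat\theta_y)^{-1}\{1+a(\hat\theta_y)/n+O(n^{-3/2})\}
\end{equation}
with a smooth function $a$, uniformly over $y\in\ZZ^d$ with $\hat\theta_y$ in a compact set. In particular, all these $y$ belong to $\XX_n$. For $d=1$, the expansion with continuity correction is
\begin{equation}
\label{eq:edge}
\prob_\theta(X>y)=\bar\Phi(z)+n^{-1/2}\tilde a(\theta)(z^2-1)\phi(z)+O(n^{-1}),\qquad z=\frac{y+\frac12-nA'(\theta)}{\{nI(\theta)\}^{1/2}},
\end{equation}
with $\tilde a$ smooth, uniformly over $y\in\ZZ$ and $\theta$ in a compact set. See \citet[Secs.~22--23]{BR76}. The uniformity in $\theta$ holds because, on a compact set, the moments are bounded, $I(\theta)$ is bounded below, and the characteristic function is bounded away from 1 in modulus outside any neighborhood of the origin of the torus.

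\emph{Oscillatory estimates.} Let $\mathrm e(t)$ be the complex exponential with period 1. Let $\Omega$ be a convex body with smooth boundary, positive curvature and support function $\hh$. For $|\xi|\ge1$, stationary phase gives
\begin{equation}
\label{eq:phase}
\int_\Omega\mathrm e(-\xi\cdot z)\,dz=a_+(\xi)\,\mathrm e(-\hh(\xi))+a_-(\xi)\,\mathrm e(\hh(-\xi))+O(|\xi|^{-(d+3)/2}),
\end{equation}
where $a_\pm$ are smooth and homogeneous of degree $-(d+1)/2$ \citep[Cor.~7.7.15]{H83}. The bounds involve only a lower bound on the curvature and finitely many derivatives of the boundary, so they are uniform over a smooth compact family of bodies. Finally, if a real function $f$ has $|f^{(5)}|\asymp\lambda$ on an interval of length $O(L)$, $L\geq1$, then the sum over the integers in that interval satisfies van der Corput's bound \citep[Theorem~5.13]{T86}
\begin{equation}
\label{eq:vdc}
\Bigl|\sum_j\mathrm e(f(j))\Bigr|\lesssim L\lambda^{1/30}+L^{7/8}\lambda^{-1/30}.
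\end{equation}

\subsection{Two auxiliary estimates}

Let $G$ be the distribution function of $\chi^2_d/2$, and let $\bar G=1-G$.

\begin{lem}
\label{lem:wilks}
In the lattice setting with $d\ge2$, there is $c=c(d)>0$ such that, with $\eps_n=n^{-d/(d+1)-2c}$,
\begin{align}
\nu(\theta)^{-1}\,\#\{y\in\XX_n:D(y,\theta)<t\}&=t^{d/2}/\Gamma(d/2+1)+O(\eps_n),\label{eq:count}\\
\prob_\theta\{D(X,\theta)<t\}&=G(t)+O(\eps_n),\label{eq:wilks}
\end{align}
uniformly for $\theta$ in a compact set and $0\le t\le C\log n$, for any fixed $C$.
\end{lem}

\begin{proof}
Let $t>0$, and put $\mu=n\nabla A(\theta)$, $r=(nt)^{1/2}$ and $s=r/n$. By Taylor's formula, $\{y\in\RR^d:D(y,\theta)<t\}=\mu+r\Omega_{\theta,s}$, where
\[
\Omega_{\theta,s}=\Bigl\{z:\int_0^1(1-\lambda)\,z^\top\nabla^2A^*(\nabla A(\theta)+\lambda sz)\,z\,d\lambda<1\Bigr\}.
\]
For $|s|\le s_0$ small, these sets form a smooth compact family of convex bodies with positive curvature, and they are centered ellipsoids when $s=0$. We first show that, uniformly over this family, over $\mu\in\RR^d$ and over $r\ge1$,
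\begin{equation}
\label{eq:lattice}
\#\{\ZZ^d\cap(\mu+r\Omega)\}=r^d\operatorname{vol}\Omega+O(r^{d(d-1)/(d+1)-c_1})
\end{equation}
for a small $c_1=c_1(d)>0$. We may assume that $r$ is large.

Put $\gamma=1/(100d)$, $L_0=r^{(d-1)/(d+1)}$, $\epsilon=L_0^{-1-\gamma}$, and
\[
E=r^{d(d-1)/(d+1)}=r^{d-1}/L_0=(rL_0)^{(d-1)/2}.
\]
Convolve the indicator of the body with $\epsilon^{-d}\psi(\cdot/\epsilon)$, where $\psi$ is a smooth probability density supported in the unit ball. The count lies between the smoothed counts at radii $r\pm C\epsilon$, and this change of radius alters the volume by $O(r^{d-1}\epsilon)=O(EL_0^{-\gamma})$. By Poisson summation, it remains to bound
\[
r^d\sum_{k\in\ZZ^d\setminus\{0\}}\widehat{1_\Omega}(rk)\,\hat\psi(\epsilon k)\,\mathrm e(-k\cdot\mu),
\]
where $r$ now denotes either of these radii. By \eqref{eq:phase}, the terms with $|k|\le L$ total $O((rL)^{(d-1)/2})$ in absolute value. So those with $|k|\le L_0^{1-\gamma}$ contribute $O(EL_0^{-\gamma/2})$. Those with $|k|\ge L_0^{1+2\gamma}$ contribute $O(1)$, by the rapid decay of $\hat\psi$.

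Split the remaining terms into dyadic shells $L\le|k|<2L$, truncated at the ends of the range. On such a shell, $L^{-3.01}\lesssim rL^{-4}\lesssim L^{-0.98}$. The remainder in \eqref{eq:phase} gains a factor $1/(rL)$ over the trivial bound. The two main terms are handled alike, so consider the first.

For unit vectors $k$ and $e$, the coefficient of $j^5$ in $|k+je|=(1+2j\,k\cdot e+j^2)^{1/2}$ is a polynomial of degree five in $k\cdot e$. Since $d\ge2$, it is not zero for all $e$. After a linear change of variables, this shows that for an ellipsoid and any $k\neq0$ the form $e\mapsto\partial_e^5\hh(k)$ is nonzero. It is therefore nonzero at some $e\in\ZZ^d$. Decrease $s_0$ if necessary and use compactness. For each body we obtain a cover of $\RR^d\setminus\{0\}$ by boundedly many open convex cones, each with a bounded integer vector $e$ such that $|\partial_e^5\hh(k)|\asymp|k|^{-4}$ on that cone, all with uniform constants.

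Insert a smooth homogeneous partition of unity, and sum along the progressions $k_0+\ZZ e$. There are $O(L^{d-1})$ progressions that meet the shell, and each meets its intersection with a cone in at most two intervals. Along each, the amplitude has supremum and total variation $O(L^{-(d+1)/2})$. By \eqref{eq:vdc} with $\lambda=rL^{-4}$, all partial sums of $\mathrm e(-r\hh(k)-k\cdot\mu)$ along such an interval are $O(L^{1-1/50})$. Summation by parts bounds the contribution of the shell by $O((rL)^{(d-1)/2}L^{-1/50})$. The sum over shells is $O(EL_0^{\gamma(d-1)-1/50})=O(EL_0^{-1/100})$. This proves \eqref{eq:lattice}.

Since $\Omega_{\theta,-s}=-\Omega_{\theta,s}$, the volume of $\Omega_{\theta,s}$ is even in $s$. Hence
\[
r^d\operatorname{vol}\Omega_{\theta,s}=\nu(\theta)\,t^{d/2}\{1+O(t/n)\}/\Gamma(d/2+1).
\]
For $r<1$, both the count and the volume are $O(1)$. Thus \eqref{eq:count} holds whenever $0<2c<\min\{c_1/2,1/(d+1)\}$.

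By \eqref{eq:local}, on the body we have $\nu(\theta)w(y)=1+v_\theta\cdot(y-\mu)/n+O(n^{-1}\log n)$ for a bounded vector $v_\theta$. Comparison with unit cubes shows that the sum of $y-\mu$ over the lattice points of the body is
\[
r^{d+1}\int_{\Omega_{\theta,s}}z\,dz+O((1+r)^d)=O((1+t)(1+r)^d),
\]
because the integral is $O(s)$. So $S(t)=\sum_{D(y,\theta)<t}w(y)$ also equals $t^{d/2}/\Gamma(d/2+1)+O(\eps_n)$. The probability in \eqref{eq:wilks} is $e^{-t}S(t)+\int_0^te^{-u}S(u)\,du$, and the claim follows.
\end{proof}

Now let $d=1$. Put $\sigma=\{nI(\hat\theta)\}^{1/2}$ and $z_k=k/(2\sigma)$. The root $t_k^\pm$ of $\ell_{x\pm(k+1)}$ is the average of $\hat\theta_u$ over real $u$ between $x$ and $x\pm(k+1)$, so it moves away from $\hat\theta$ as $k$ increases. For $k\geq1$, define the cells $E_k^+=(t_{k-1}^+,t_k^+]$ and $E_k^-=[t_k^-,t_{k-1}^-)$, and let $E_0^\pm=[t_0^-,t_0^+]$. By \eqref{eq:sum}, on $E_k^\pm$ we have $\pi_x(\theta)=1-\prob_\theta(X\in B)$, where $B=\{x\pm1,\dots,x\pm k\}$.

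\begin{lem}
\label{lem:scalar}
In the lattice setting with $d=1$, the contour $\bar\pi_x$ is a negligible modification. Suppose further that $\beta\neq0$, and let $\mathcal Z\subset(0,\infty)$ be a compact interval on which $2\beta z^2\notin\ZZ$. The following hold for large $n$, uniformly over $k$ with $z_k\in\mathcal Z$.
\begin{enumerate}
\item[(a)] Let $\pi_x'$ be a negligible modification. The smallest closed interval containing $\pi'_x(E_k^\pm)$ has length $o(1/\sigma)$ and contains no value taken by $\pi_x'$ outside $E_k^\pm$. Its lower end is the top of a gap of length
\[
\sigma^{-1}\phi(z_k)\{\fr(\pm2\beta z_k^2)+o(1)\}.
\]
\item[(b)] The one-sided derivative of $\pi_x$ at $t_k^\pm$, taken within $E_k^\pm$, has the sign of $-\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\sigma_\theta=\{nI(\theta)\}^{1/2}$ and $\beta_\theta=A'''(\theta)/A''(\theta)$. Fix $L$. Uniformly for $z_k\le L$ and $\theta\in E_k^\pm$,
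\[
\theta-\hat\theta=\pm z_k/\sigma+O(n^{-1}),\quad nA'(\theta)=x\pm k/2+O(1),\quad \sigma_\theta/\sigma=1\pm\beta_{\hat\theta}z_k/(2\sigma)+O(n^{-1}).
\]
Apply \eqref{eq:edge} at the two ends of $B$. The arguments are $\pm k/(2\sigma_\theta)$ plus a common shift of order $n^{-1/2}$. Because $\phi$ is even, both the shift and the skewness terms contribute $O(n^{-1})$. Therefore
\begin{equation}
\label{eq:steps}
\pi_x(\theta)=2\bar\Phi\Bigl(\frac{k}{2\sigma_\theta}\Bigr)+O(n^{-1})=2\bar\Phi\Bigl(\frac{k\mp\beta_{\hat\theta}z_k^2}{2\sigma}\Bigr)+O(n^{-1}),\qquad\theta\in E_k^\pm .
\end{equation}
Given $\delta>0$, condition \eqref{eq:tail} lets us choose $L$ so that $\pi_x<\delta/2$ outside these cells. Now $\bar\pi_x(\theta)$ is the maximum of $\pi_x$ over the points on the same side of $\hat\theta$ as $\theta$ and at least as far away. The main term of \eqref{eq:steps} decreases in $k$. Hence $\bar\pi_x-\pi_x=O(n^{-1})$ wherever $\bar\pi_x\ge\delta$, which proves the first claim.

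(a) Take $\delta<\min_{\mathcal Z}\bar\Phi$, and measure levels on the decreasing scale $\iota(\alpha)=2\sigma\bar\Phi^{-1}(\alpha/2)$. Any point with $\pi'_x\ge\delta$ lies in a cell $E_j^\pm$ with $z_j\le L$. By \eqref{eq:steps}, it has
\[
\iota(\pi'_x)=j\mp\beta z_j^2+o(1).
\]
When $j-k$ is bounded, $z_j^2=z_k^2+o(1)$. So, near $k$, the values form clusters of width $o(1)$, one for each cell. Those from the right of the mode lie at $\ZZ-\beta z_k^2+o(1)$, and those from the left lie at $\ZZ+\beta z_k^2+o(1)$. The two sets are uniformly separated, by the choice of $\mathcal Z$. The distance from the cluster of $E_k^\pm$ to the next one in the direction of increasing $\iota$ is $\fr(\pm2\beta z_k^2)+o(1)$. Finally, $d\alpha/d\iota=-\{\phi(z_k)+o(1)\}/\sigma$ there.

(b) Put $t=t_k^\pm$ and $\mu=nA'(t)$. The set $B$ consists of the integers strictly between two integers $y_0<y_1$ with $D(y_0,t)=D(y_1,t)=\rho^2/2$, where $\rho=z_k+o(1)$. For real $u\in[y_0,y_1]$, let $\Delta=\hat\theta_u-t$ and $r=\operatorname{sign}(\Delta)\{2D(u,t)\}^{1/2}$. Define $F(u)=(u-\mu)\phi(r)/\sigma_{\hat\theta_u}$. By \eqref{eq:local},
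\[
\frac{d}{d\theta}\prob_\theta(X\in B)\Big|_{\theta=t}=\sum_{y\in B}(y-\mu)p_t(y)=\{1+a(t)/n\}\sum_{y\in B}F(y)+O(n^{-1}).
\]
We have $u-\mu=\sigma_t^2\Delta(1+\beta_t\Delta/2+\cdots)$ and $\sigma_{\hat\theta_u}=\sigma_t(1+\beta_t\Delta/2+\cdots)$. The linear terms cancel in the ratio. Also, $D(u,t)=\sigma_t^2(\Delta^2/2+\beta_t\Delta^3/3+\cdots)$. So, for a bounded constant $c_t$,
\[
F(u)=\sigma_t\Delta\{1+c_t\Delta^2+O(n^{-3/2})\}\phi(r),\qquad \sigma_t\Delta=r-\frac{\beta_tr^2}{3\sigma_t}+O(n^{-1}).
\]
Since $\Delta\,du=r\,dr$, it follows that
\begin{gather*}
\int_{y_0}^{y_1}F(u)\,du=\sigma_t\int_{-\rho}^{\rho}r\phi(r)\{1+c_tr^2/\sigma_t^2+O(n^{-3/2})\}\,dr=O(n^{-1}),\\
F(y_0)+F(y_1)=-\frac{2\beta_t\rho^2\phi(\rho)}{3\sigma_t}+O(n^{-1}).
\end{gather*}
As a function of $z=(u-\mu)/\sigma_t$, $F$ equals the odd function $z\phi(z)$ up to $O(n^{-1/2})$, together with three derivatives. The endpoints correspond to $z=\pm\rho+O(n^{-1/2})$. Thus $F'(y_1)-F'(y_0)$ and $\int_{y_0}^{y_1}|F'''|$ are $O(n^{-1})$. The Euler--Maclaurin formula gives
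\[
\sum_{y\in B}F(y)=\int_{y_0}^{y_1}F-\frac{F(y_0)+F(y_1)}2+O(n^{-1})=\frac{\beta_t\rho^2\phi(\rho)}{3\sigma_t}+O(n^{-1}),
\]
which has the sign of $\beta$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:char}}

(a) Let $F$ be the distribution function of $\pi(T)$, and put $F_0(u)=\sup(V\cap[0,u])$. If $\Q$ is an inner approximation, then $F(u)\le\uPi(\{\pi\le u\})=F_0(u)$, while \eqref{eq:inner} gives $F\ge F_0$. By right continuity, $F(u)=F_0(u+)=\sup(\cl V\cap[0,u])$. This is the distribution function of $\M$. Conversely, that distribution function is at most $u$ everywhere and equals $u$ on $V$, which gives membership in the credal set and \eqref{eq:inner}.

(b) The set $V$ is analytic, hence universally measurable, and the stated condition says that $\M(V)=1$. It is necessary by (a). The Jankov--von Neumann theorem \citep[Theorem~18.1]{K95} provides a universally measurable map $s:V\to\TT$ with $\pi(s(v))=v$. If $\M(V)=1$, then the law of $s(U^\uparrow)$ is an inner approximation.

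(c) By (a), the set $\{\pi=b\}$ has mass $b-a$ when $b$ is the top of a gap $(a,b)$, and every other level set has mass zero. So atoms can occur only at tops of gaps. If $\{\pi=b\}$ is countable, all its mass is atomic. Otherwise it is an uncountable Borel set, so it contains a Cantor set and carries an atomless probability. Redistributing its mass according to that probability does not change the law of $\pi(T)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:exist}}

Carath\'eodory's theorem and compactness give $\bigcap_{0<\alpha'<\alpha}K_{\alpha'}=K_\alpha$. Hence the cuts of $\bar\pi$ are the compact sets $K_\alpha$, and $K_1\neq\varnothing$. Let $V$ be the range of $\bar\pi$. An extreme point $v$ of $K_\alpha$ has two properties.
\begin{enumerate}
\item[(i)] $\pi(v)=\bar\pi(v)$. Indeed, $v$ is extreme in the smaller set $K_{\bar\pi(v)}$, so it belongs to $C_{\bar\pi(v)}$.
\item[(ii)] If $\pi(v)>\alpha$, then $v$ is a vertex. Otherwise, continuity along $F_v$ would make $v$ the midpoint of a segment in $C_\alpha$.
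\end{enumerate}

Suppose that $b\in(0,1)\setminus V$. By (i), every extreme point of $K_b$ has $\pi>b$. By (ii), these points are vertices, so there are finitely many. Let $b'>b$ be the least of their $\pi$-values. Then $K_b=K_{b'}$, and $V$ misses $[b,b')$. It follows that every nonzero point of $\cl V\setminus V$ is the lower end of a gap, so $\cl V\setminus V$ is countable. It also follows that $b$ is not the top of a gap: if it were, $V$ would miss a neighborhood of $b$, whereas tops belong to $\cl V$. Since $1\in V$, Theorem~\ref{thm:char}(b) gives existence.

For almost every $u$, the level $b=u^\uparrow$ belongs to $V$, and $K_u=K_b$. A point with $\bar\pi=b$ is a convex combination of finitely many extreme points of $K_b$, and these cannot all have $\pi>b$. So the minimum of $\pi=\bar\pi$ over the extreme points of $K_u$ is attained and equals $u^\uparrow$. The pairs $(u,v)$ with $v$ a non-extreme point of $K_u$ form a $\sigma$-compact set. Hence the pairs with $v$ a minimizing extreme point form a Borel set, and the Jankov--von Neumann theorem gives a measurable choice. Theorem~\ref{thm:char}(a) applies to it.

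Finally, if $(a,b)$ is a gap and $a<\alpha<b$, then $K_b=K_\alpha$. By (i) and (ii), its extreme points are vertices. \qed

\subsubsection{Proof of Corollary~\ref{cor:im}}

For $\theta$ in a compact subset of $\TT$ and small $\epsilon>0$, evaluating the supremum that defines $A^*$ at $\theta+\epsilon y/|y|$ gives $D(y,\theta)\ge\epsilon|y|-C_n$. So only finitely many $\ell_y$ are nonnegative somewhere on that set.

For $v\in\TT$, let $\mathcal Y_v=\{y\ne x:\ell_y(v)=0\}$. By \eqref{eq:sum}, for $\theta$ near $v$,
\begin{equation}
\label{eq:near}
\pi_x(\theta)=f_v(\theta)-\sum_{y\in\mathcal Y_v:\,\ell_y(\theta)>0}p_\theta(y),\qquad f_v\text{ continuous},\quad f_v(v)=\pi_x(v).
\end{equation}
Thus $\pi_x$ is upper semicontinuous. Its restriction to the cone
\[
\mathcal W_v=\{\theta:\ell_y(\theta)\le0\text{ for all }y\in\mathcal Y_v\}
\]
is continuous at $v$. This cone contains $F_v$, and it has $\hat\theta$ in its interior.

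Extended by $+\infty$ outside $\TT$, the function $g$ is closed and convex with a unique minimizer, so its sublevel sets are compact. By \eqref{eq:tail}, $\pi_x\le C_0e^{-c_0g}$. Hence the cuts are compact and $\pi_x$ is polyhedral.

On $C_{1/2}$, the finitely many terms that can occur in \eqref{eq:sum} are bounded below. So $\pi_x$ has a gap with top 1. The previous proof shows that every positive value of $\bar\pi_x$ is a value of $\pi_x$, so $\bar\pi_x$ has such a gap too. The construction assigns its mass to the finitely many extreme points of $K_1$. \qed

\medskip

We record for later use that \emph{the hyperplanes $H_y$ are distinct}. If $H_y=H_{y'}$ with $y\neq y'$, then after relabeling $\ell_{y'}=\lambda\ell_y$ for some $0<\lambda<1$, since both functions are negative at $\hat\theta$. So $y'=x+\lambda(y-x)$ and $D(y',\hat\theta)=\lambda D(y,\hat\theta)$. By convexity, $D(\cdot,\hat\theta)$ is then affine on $[x,y]$. Its value and gradient vanish at $x$, which contradicts $D(y,\hat\theta)>0$.

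\subsubsection{Proof of Theorem~\ref{thm:atoms}}

(a) Suppose that $\beta>0$; the other case follows by reflection. Let $z_k\in\mathcal Z$, as in Lemma~\ref{lem:scalar}. By \eqref{eq:steps} and \eqref{eq:tail}, the values of $\pi_x$ beyond $t_k^\pm$ are below those on $E_k^\pm$. So on this cell, $\bar\pi_x(\theta)$ is the maximum of $\pi_x$ between $\theta$ and $t_k^\pm$. It is continuous there, and its range is an interval with least element $b=\pi_x(t_k^\pm)$.

Apply Lemma~\ref{lem:scalar}(b). On $E_k^+$, the contour decreases strictly as it reaches $t_k^+$, so $\{\bar\pi_x=b\}=\{t_k^+\}$ and the gap below $b$ is forced. On $E_k^-$, the contour is less than $b$ just to the right of $t_k^-$, so $\bar\pi_x=b$ on an interval and the gap is not forced.

The $z_k$ are spaced $1/(2\sigma)$ apart. By Lemma~\ref{lem:scalar}(a), the forced gaps just found have total length tending to $\int_{\mathcal Z}2\phi(z)\fr(2\beta z^2)\,dz$. The gaps of both kinds have total length tending to $\int_{\mathcal Z}2\phi(z)\,dz$. Taking a finite union of disjoint intervals $\mathcal Z$ makes the second integral arbitrarily close to 1, which leaves arbitrarily little length for all other gaps. This proves (a).

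\medskip

(b) \emph{Step 1: a forced gap produces a corner.} Let $s_y=\sup\{\pi_x(\theta):\ell_y(\theta)>0\}$. We claim that, for each forced gap $(a,b)$ of $\bar\pi_x$, there are a point $v$ with $\pi_x(v)=b$ and at least $d$ points $y\in\mathcal Y_v$ such that
\begin{equation}
\label{eq:corner}
K_b\subseteq\{\ell_y\le0\}\qquad\text{and}\qquad s_y\le a<b\le s_y+p_v(y).
\end{equation}

By the proof of Theorem~\ref{thm:exist}, the polytope $K_b$ has an extreme point $v$ with $\pi_x(v)=b$, and $v$ is a vertex. By \eqref{eq:near}, there is a ball $\mathcal N$ around $v$ with $\pi_x<b$ on $\mathcal N\setminus\mathcal W_v$. Take an edge of $K_b$ at $v$. Since $\{\bar\pi_x=b\}$ is countable, the edge has a point $q\in\mathcal N$ with $\bar\pi_x(q)>b$. This $q$ is a convex combination of points with $\pi_x>b$. They lie on the edge, because an edge is a face of $K_b$, so one of them lies in $(v,q]$. That point belongs to $\mathcal W_v$, and hence so does the whole edge. As this holds for every edge at $v$, we get $K_b\subseteq\mathcal W_v$. Outside $K_b$ we have $\pi_x\le\bar\pi_x\le a$. Therefore $s_y\le a$ for all $y\in\mathcal Y_v$.

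The cone $\mathcal W_v$ is pointed and has interior points, so it has at least $d$ facets. Let $H_y$ contain one of them. Since the hyperplanes are distinct, there are points arbitrarily close to $v$ at which $\ell_y>0$ and all the other $\ell_{y'}$, $y'\in\mathcal Y_v$, are negative. By \eqref{eq:near}, $s_y\ge b-p_v(y)$. This proves \eqref{eq:corner}.

\emph{Step 2: reduction to counting.} Take $c$ from Lemma~\ref{lem:wilks} and put $\delta=n^{-c}$. The gaps with $b<\delta$ have total length at most $\delta$. Consider a forced gap with $b\ge\delta$, and let $\tau=g(v)$. By \eqref{eq:tail}, $\tau\lesssim\log n$, so $|v-\hat\theta|\lesssim(n^{-1}\log n)^{1/2}$. Each $y\in\mathcal Y_v$ has $D(y,v)=\tau$, so it lies in the ball $\mathcal B$ with center $x$ and radius $r=C(n\log n)^{1/2}$. By \eqref{eq:local}, $p_v(y)\le Cn^{-d/2}$. Hence \eqref{eq:corner} places \emph{all} such gaps associated with a given $y$ inside the single interval $[s_y,s_y+Cn^{-d/2}]$. In particular, the forced gaps with $b>1-\delta$ have total length at most $\delta+Cn^{-d/2}$. Therefore
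\begin{equation}
\label{eq:reduce}
m(\bar\pi_x)\lesssim\delta+n^{-d/2}(1+N^*),
\end{equation}
where $N^*$ is the number of points $y$ that arise in Step~1 from some forced gap with $\delta\le b\le1-\delta$.

Fix such a gap. By \eqref{eq:wilks}, $|\pi_x-\bar G(g)|\le C\eps_n$ on $\{g\le\tau\}$. In particular, $|\bar G(\tau)-b|\le C\eps_n$. The gamma density satisfies $G'\gtrsim\min(G,\bar G)$, and $\eps_n=o(\delta)$. So decreasing the argument of $\bar G$ from $\tau$ by $O(\eps_n/\delta)$ suffices to increase it by $2C\eps_n$. Thus, for a constant $C'$,
\begin{equation}
\label{eq:inside}
\{g<\tau-\zeta\}\subseteq K_b,\qquad\text{where }\zeta=C'\eps_n/\delta .
\end{equation}
The set on the left is open. By \eqref{eq:corner}, it follows that $g\ge\tau-\zeta$ on $H_y$.

\emph{Step 3: the points $y$ at a corner are close together.} For real $y\in\mathcal B$ and $0\le\lambda\le1$, put $y_\lambda=x+\lambda(y-x)$ and
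\[
J_\lambda(y)=n\{\lambda A^*(y/n)+(1-\lambda)A^*(x/n)-A^*(y_\lambda/n)\},\qquad\chi(y)=\max_{0\le\lambda\le1}J_\lambda(y).
\]
The function $\chi$ is the Chernoff information between the two fitted models. For every $\theta$,
\begin{equation}
\label{eq:jensen}
\lambda D(y,\theta)+(1-\lambda)D(x,\theta)=J_\lambda(y)+D(y_\lambda,\theta).
\end{equation}
On $\mathcal B/n$, the Hessian of $A^*$ lies between $0.9\Sigma$ and $1.1\Sigma$, where $\Sigma=I(\hat\theta)^{-1}$. So $J_\lambda(y)$ lies between $0.9$ and $1.1$ times $\lambda(1-\lambda)(y-x)^\top\Sigma(y-x)/(2n)$, and the maximum is attained with $1/4\le\lambda\le3/4$. For these $\lambda$,
\[
\nabla^2J_\lambda\succeq\lambda(0.9-1.1\lambda)\Sigma/n\succeq\Sigma/(60n).
\]
Consequently $\chi$ is strongly convex on $\mathcal B$, with modulus $\gtrsim1/n$.

Now let $y$ be one of the points from Step~1, let $\lambda$ be its maximizer, and let $\theta^*=\nabla A^*(y_\lambda/n)$. The condition $\partial_\lambda J_\lambda(y)=0$ says that $\theta^*\in H_y$. Using \eqref{eq:jensen} at $\theta^*$ gives $\chi(y)=g(\theta^*)\ge\tau-\zeta$. Using it at $v$ gives $\tau=\chi(y)+D(y_\lambda,v)$, so $D(y_\lambda,v)\le\zeta$. With $\mu=n\nabla A(v)$, we conclude that
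\begin{equation}
\label{eq:chi}
\tau-\zeta\le\chi(y)\le\tau,\qquad|y_\lambda-\mu|\lesssim(n\zeta)^{1/2}.
\end{equation}

Let $\|\cdot\|$ be the Minkowski functional of the convex set $\{u:D(\mu+u,v)\le\tau\}$. It is subadditive and positively homogeneous, $\|u\|\asymp|u|(n\tau)^{-1/2}$, and $\|y-\mu\|=1$. With $s=(1-\lambda)/\lambda$,
\[
y-\mu=s(\mu-x)+(y_\lambda-\mu)/\lambda .
\]
It follows that $s\|\mu-x\|=1+O((\zeta/\tau)^{1/2})$. Hence $y$ is within $O((n\zeta)^{1/2})$ of $\mu+(\mu-x)/\|\mu-x\|$, a point that does not depend on $y$. Since $d\ge2$, the same corner supplies a second point $y+h\in\mathcal B$. By \eqref{eq:chi},
\begin{equation}
\label{eq:pair}
h\in\ZZ^d,\qquad0<|h|\lesssim(n\zeta)^{1/2},\qquad|\chi(y+h)-\chi(y)|\le\zeta .
\end{equation}

\emph{Step 4: counting.} Fix $h$ as in \eqref{eq:pair}. A progression $y+\ZZ h$ that meets $\mathcal B$ has a point of $\mathcal B$ within $|h|$ of the boundary, so there are $O(r^{d-1}|h|)$ such progressions. Along each, strong convexity makes $\chi(y+h)-\chi(y)$ increase by $\gtrsim|h|^2/n$ per step. So the last condition in \eqref{eq:pair} holds for at most $1+Cn\zeta/|h|^2\lesssim n\zeta/|h|^2$ of its points. Summing over $h$, and using $d\ge2$,
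\[
N^*\lesssim r^{d-1}n\zeta\sum_{0<|h|\lesssim(n\zeta)^{1/2}}|h|^{-1}\lesssim r^{d-1}(n\zeta)^{(d+1)/2}.
\]
Since $\zeta\asymp n^{-d/(d+1)-c}$, this gives
\[
n^{-d/2}N^*\lesssim(\log n)^{(d-1)/2}\,n^{-c(d+1)/2}\lesssim n^{-c}.
\]
The result follows from \eqref{eq:reduce}. \qed

\subsubsection{Proof of Theorem~\ref{thm:bvm}}

(a) By Theorem~\ref{thm:char}(a) and Lemma~\ref{lem:scalar}(a), any inner approximation gives the cell $E_k^\pm$ probability
\[
\sigma^{-1}\phi(z_k)\{\fr(\pm2\beta z_k^2)+o(1)\},
\]
uniformly for $z_k\in\mathcal Z$. On that cell, $Z_n=\pm z_k+o(1)$. The $z_k$ are spaced $1/(2\sigma)$ apart, so the probability that $Z_n\in\pm\mathcal Z$ converges to the integral of \eqref{eq:saw} over $\pm\mathcal Z$. The admissible intervals $\mathcal Z$ exhaust $(0,\infty)$ up to a discrete set. Also, \eqref{eq:saw} integrates to 1, because $\fr(t)+\fr(-t)=1$ for $t\notin\ZZ$. Weak convergence follows.

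\medskip

(b) Use polar coordinates $\theta=\hat\theta+\rho\{nI(\hat\theta)\}^{-1/2}u$, with $|u|=1$. For bounded $\rho$,
\begin{equation}
\label{eq:polar}
g(\theta)=\rho^2/2+o(1),\qquad\log\frac{\nu(\theta)}{\nu(\hat\theta)}=\frac{\rho\,\omega\cdot u}{2\sqrt n}+o(n^{-1/2}),
\end{equation}
where $\omega=I(\Theta)^{-1/2}\beta\ne0$. Let $N(\theta)=\#\{y:\ell_y(\theta)>0\}$. It is nondecreasing along rays from $\hat\theta$, because each $\ell_y$ is affine and negative at $\hat\theta$. Define $\Psi$ by $\Psi(t^{d/2}/\Gamma(d/2+1))=\bar G(t)$; its derivative at that point is $-e^{-t}$. Lemma~\ref{lem:wilks} gives, for bounded $\rho$,
\begin{equation}
\label{eq:rank}
\pi_x(\theta)=\Psi\bigl(N(\theta)/\nu(\theta)\bigr)+o(n^{-1/2}).
\end{equation}
The sets $\{N=k\}$ are Bregman analogues of the Brillouin zones of a lattice \citep[see][]{E22}. We will move along one of them.

\emph{Step 1: values are dense in every cone.} Fix $\delta>0$ and a nonempty open subset $O$ of the unit sphere. We claim that, for large $n$, every $\alpha\in[\delta,1-\delta]$ is within $Cn^{-d/2-1/6}$ of a value taken by $\pi_x$ on the open cone $\{\rho>0,\,u\in O\}$.

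Define $\rho_\alpha$ by $\bar G(\rho_\alpha^2/2)=\alpha$, and work in the region $\rho\le\rho_\delta+1$, which meets finitely many hyperplanes. Since $d\ge2$, there is a great-circle arc in $O$ whose endpoints satisfy $\omega\cdot u_0<\omega\cdot u_1$. Its rays span a two-dimensional plane through $\hat\theta$. The hyperplanes are distinct and none contains $\hat\theta$. So, after perturbing the endpoints by $o(1)$, this plane misses every intersection of hyperplanes that has codimension at least three, and it meets each intersection of codimension two in at most one point. Then only finitely many directions on the arc are \emph{exceptional}, in the sense that the ray crosses two hyperplanes at the same point. We may assume that $u_0$ and $u_1$ are not exceptional.

Let $k$ be the integer nearest to
\[
\Psi^{-1}(\alpha)\,\nu(\hat\theta)\exp\Bigl\{\frac{\rho_\alpha\,\omega\cdot(u_0+u_1)}{4\sqrt n}\Bigr\}.
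\]
The relative rounding error is $O(n^{-d/2})=o(n^{-1/2})$. Let $\theta(u)$ be the point of the $(k+1)$st hyperplane crossing on the ray $u$, counted with multiplicity. By \eqref{eq:count} and the monotonicity of $N$, its radius is $\rho_\alpha+o(1)$, uniformly in $u$ and $\alpha$. That radius is an order statistic of continuous functions of $u$, so $\theta(u)$ is continuous. For non-exceptional $u$, we have $N(\theta(u))=k$. By \eqref{eq:polar},
\[
\frac{k}{\nu(\theta(u_i))}=\Psi^{-1}(\alpha)\exp\Bigl\{(-1)^i\frac{\rho_\alpha\,\omega\cdot(u_1-u_0)}{4\sqrt n}+o(n^{-1/2})\Bigr\},\qquad i=0,1.
\]
So \eqref{eq:rank} gives $\pi_x(\theta(u_0))<\alpha<\pi_x(\theta(u_1))$.

Between exceptional directions, the set of the first $k$ points $y$ crossed is constant, so $\pi_x(\theta(u))$ is continuous. At an exceptional direction, put $v=\theta(u)$. The sets of the first $k$ points on its two sides have equal size and differ only within $\mathcal Y_v$. Every $y\in\mathcal Y_v$ is within $O(\sqrt n)$ of $x$, so \eqref{eq:local} gives
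\[
p_v(y)=w(y)e^{-g(v)}=p_v(x)+O(n^{-(d+1)/2}).
\]
The one-sided limits of $\pi_x(\theta(u))$ therefore differ by $O(n^{-(d+1)/2}\,\#\mathcal Y_v)$.

By the choice of the plane, the normals $y-x$, $y\in\mathcal Y_v$, span at most two dimensions. These $y$ also lie on the boundary of the strictly convex set $\{D(\cdot,v)\le g(v)\}$. Project a plane containing them injectively onto a coordinate plane. If there are at least three points, their images are the vertices of a convex lattice polygon with perimeter $O(\sqrt n)$. We now use the argument of \citet{J26}. The edges of such a polygon are distinct integer vectors, and $J$ distinct nonzero vectors in $\ZZ^2$ have total length $\gtrsim J^{3/2}$. Hence $\#\mathcal Y_v\lesssim n^{1/3}$. So $\pi_x(\theta(u))$ passes from below $\alpha$ to above $\alpha$ with jumps of size $O(n^{-d/2-1/6})$, and the claim follows.

\emph{Step 2: level sets have positive volume.} Exclude those $\eta$ for which a grid point in $(0,1)$ is the top of a gap of $\pi_x$ for some $x\in\XX_n$. There are countably many of them.

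Recall that $\pi_x$ is continuous at each $v$ along the cone $\mathcal W_v$, which has interior points. So if $\pi_x$ takes a value in an open interval somewhere on an open set, it does so on a subset of positive volume. Let $\alpha<1$ be a value of $\pi_x^\eta$. Then $\pi_x$ takes a value in $(\alpha-\eta,\alpha]$. Since $\alpha$ is not the top of a gap, it also takes one in $(\alpha-\eta,\alpha)$. Thus $\{\pi^\eta_x=\alpha\}$ has positive volume. The same is true for $\alpha=1$, because $\pi_x=1$ near $\hat\theta$.

Since $n^{-d/2-1/6}=o(\eta)$, Step~1 applied at $\alpha-\eta/2$ gives more. For large $n$ and every grid point $\alpha\in[2\delta,1-\delta]$, the set $\{\pi_x^\eta=\alpha\}$ meets the cone over $O$ in positive volume.

\emph{Step 3: construction.} Partition the sphere, up to a null set, into finitely many nonempty open sets $O_j$ of diameter at most $\delta$. Let $U$ be uniform on $(0,1)$, and let $W$ be independent and uniform on the sphere. Put $\alpha=U^\uparrow$, computed from the finite range of $\pi_x^\eta$. If $\alpha\in[2\delta,1-\delta]$ and $W\in O_j$, draw $T$ uniformly from the part of the bounded set $\{\pi_x^\eta=\alpha\}$ that lies in the cone over $O_j$. For any other $\alpha$, draw $T$ from any density on $\{\pi_x^\eta=\alpha\}$. The law $\Q_n$ of $T$ is absolutely continuous, and it is an inner approximation by Theorem~\ref{thm:char}(a).

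On the event $2\delta\le U\le1-2\delta$, we have $\pi_x(T)=U+O(\eta)$. By \eqref{eq:tail}, \eqref{eq:wilks} and \eqref{eq:polar}, $|Z_n|=\rho_U+o(1)$ on that event, and so
\[
|Z_n-\rho_UW|\le\delta\rho_U+o(1).
\]
The vector $\rho_UW$ is standard normal. Letting $\delta\to0$ slowly enough with $n$ proves weak convergence.

Finally, Step~2 shows that, for any fixed $\delta$ and large $n$, every grid point $\alpha\in[\delta,1-\delta]$ is a value of $\pi_x^\eta$. At a grid point, $\{\pi_x\le\alpha\}=\{\pi_x^\eta\le\alpha\}$. The last assertion therefore follows from \eqref{eq:inner}. \qed

\end{document}
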